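# Bayes-Optimal Planning with Selectively Recorded Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Bayes-optimal planning in a finite Markov decision process (MDP) with independent Dirichlet posteriors, and ask how much data makes it tractable. Suppose the horizon is $H$ and each uncertain state-action pair has at most $\Gamma$ successors and total count at least $n$. Let $\lambda=H/n$. For $\lambda\ge1$, we show that a randomized table of $\tilde O(\Gamma\lambda^2/\varepsilon^2)$ pairs can replace the full posterior, changing the trajectory law of every policy by at most $\varepsilon$ in total variation. This gives a polynomial-time approximation scheme whenever $\Gamma$ and $\lambda$ are bounded, a regime in which learning can still change the value by a constant. Under the Gap Exponential Time Hypothesis, the resulting exponent of the state-action space is optimal up to logarithms for objectives given by finite automata, and up to a further factor $\lambda$ for additive rewards. For additive rewards and unrestricted $\Gamma$, the posterior-mean policy loses at most $4\lambda$, while approximation is PSPACE-hard at a constant value of $\lambda$.

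## 1 Introduction

The Bayes-adaptive MDP (BAMDP) is the standard Bayesian model of exploration in reinforcement learning [7]. The agent holds a Dirichlet distribution over the transition probabilities of each state-action pair, updates it after every transition, and maximizes its expected return. The optimal policy is given by dynamic programming over the physical state and all the counts. The number of count configurations grows exponentially, so this computation is feasible only for very small problems or under special structure, as in discounted bandits [11].

One common remedy is to search the tree of future observations. Sparse sampling [13, 20] has a running time exponential in the horizon, and Monte Carlo tree search [12] has an asymptotic guarantee. Another is to cover the space of beliefs [2, 15], at a cost governed by a covering number that is generally exponential in the dimension of that space. In particular, Arumugam and Singh [2] asked when efficient approximate planning in BAMDPs is possible, and studied this question for a finite set of candidate models.

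A different line of work weakens the goal, allowing the agent to be far from Bayes-optimal on polynomially many steps [14, 1, 3]. Kolter and Ng [14] stop updating a pair once its count reaches order $H^2/\varepsilon$, for returns normalized to $[0,1]$. At such counts there is essentially nothing left to learn. This leaves open whether an $\varepsilon$-optimal policy can be computed in polynomial time when learning still matters.

Learning does matter when counts are proportional to the horizon. Consider a state with $H$ actions, each with count $1$ on a goal and count $n=H$ on staying in place. Repeating one action reaches the goal with probability $1/2$. Trying a new action at each step reaches it with probability about $1-1/e$. The posterior-mean model cannot distinguish these policies.

In this paper, we give an approximation scheme that covers this regime. The planner cannot be allowed to choose which observations to forget, since it would forget the unfavorable ones. We instead admit pairs to a small table by a fixed random rule, and count exactly from then on. The rule adapts counting samples [10] and sample-and-hold [8] from data streams. We show that no policy can exploit it, even one that sees all the discarded observations. The analysis uses the hyperbolic-cosine potential of Pinelis [19].

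On the side of hardness, PSPACE-completeness is known for partially observed MDPs [18] and for exact solution of the stochastic Canadian traveler problem, which has independent hidden parameters [9]. Those reductions do not address parameters that are already supported by many observations. Ours share with [9] the idea of encoding a truth assignment by the parameters the agent chooses to observe. As in [17], the PSPACE-hardness of approximation ultimately rests on [5].

To summarize, earlier general guarantees are asymptotic, have exponential cost, or exempt the steps on which learning takes place. To our knowledge, ours is the first polynomial-time approximation scheme for Dirichlet BAMDPs with arbitrarily many uncertain pairs and a horizon proportional to the counts. The lower bounds show that neither of its two restrictions can be removed.

## 2 Preliminary and Problem Statement

### 2.1 Bayes-Adaptive MDP

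Consider $S$ states, at most $A$ actions per state, an initial state $s_0$ and a horizon $H$. Each pair $x=(s,a)$ is either *known*, with a given transition law, or *uncertain*. An uncertain pair has a given set of successors and a vector $\phi_x$ of positive counts on that set. Its transition law is drawn once from $\mathrm{Dirichlet}(\phi_x)$, independently across pairs. The counts include both the prior and any past data.

Write $|v|=\sum_yv(y)$, and let $o_x$ count the transitions observed from $x$ during the current run. The next state has the predictive law

$$
P_{t,x}(y)=\frac{\phi_x(y)+o_x(y)}{|\phi_x|+|o_x|}. \tag{1}
$$

**Assumption 2.1.** Every uncertain pair has at most $\Gamma$ successors, where $\Gamma\ge2$, and satisfies $|\phi_x|\ge n$. We write $\lambda=H/n$.

We consider two kinds of return.

- An *additive* return is $H^{-1}\sum_{t<H}r(s_t,a_t)$, with known $r\in[0,1]$.
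- An *automaton* return equals $1$ if a given deterministic finite automaton accepts the sequence of $H$ transitions, and $0$ otherwise. Examples are reaching a goal by a deadline, and collecting at least a given total of binary rewards.

Policies may be randomized and history dependent. Let $V^\pi$ be the expected return of $\pi$ under (1), and let $V^*=\sup_\pi V^\pi$. All input numbers are rational, $H$ is written in unary, and $N$ denotes the input length.

### 2.2 Planning with the Posterior Mean

A natural first question is when the updates in (1) can be ignored. The *mean MDP* uses the fixed law $p_x=\phi_x/|\phi_x|$ at each uncertain pair.

**Theorem 2.2.** *For additive returns and any $\Gamma$, every optimal policy $\bar\pi$ obtained by backward induction in the mean MDP satisfies $V^{\bar\pi}\ge V^*-4\lambda$.*

Thus counts of order $H/\varepsilon$ already make learning unnecessary. The proof is a total-variance argument in the style of [4]. It is deferred to Appendix B, as are all other proofs.

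We now turn to larger $\lambda$. In Sections 3 and 4 we assume $\lambda\ge1$, replacing $n$ by $H$ if necessary.

## 3 Compressed Model for the Posterior

Fix $\varepsilon\in(0,1)$ and a sufficiently large absolute constant $c_1$. Define

$$
L=\left\lceil c_1\log_2\frac{\Gamma\lambda}{\varepsilon}\right\rceil,\qquad
\theta=\left\lceil\frac{240\lambda L^2}{\varepsilon^2}\right\rceil,\qquad
k=\lceil4\Gamma\theta\lambda\rceil. \tag{2}
$$

Set $\rho=\Gamma\theta/n$ if this number is at most $1/2$, and $\rho=1$ otherwise. Call a successor $y$ of $x$ *rare* if $\phi_x(y)<\theta$.

The *table* lists at most $k$ uncertain pairs, each with a vector $c_x$ of recorded counts. It starts empty, and $c_x=0$ for unlisted pairs. After a transition from an uncertain pair $x$ to $y$, it is updated as follows.

1. If $x$ is unlisted and the table is not full, toss a coin with probability $\rho$ of heads. Admit $x$ if the coin shows heads or $y$ is rare.
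2. If $x$ is now listed, increase $c_x(y)$ by one. Otherwise discard the observation.

The coin catches frequently visited pairs. The rule for rare successors catches single observations that move a posterior substantially.

The *compressed model* replaces (1) by

$$
Q_{t,x}(y)=\frac{\phi_x(y)+c_x(y)}{|\phi_x|+|c_x|} \tag{3}
$$

and leaves known pairs unchanged. It is an ordinary MDP whose state consists of the time, the physical state, the table and, when present, the automaton state.

> **Algorithm 1: Planning with selectively recorded observations**
>
> **Input:** a BAMDP and an accuracy $\varepsilon$.
>
> 1. Construct the compressed model with parameters (2).
> 2. Compute its optimal value $\hat V$ and an optimal Markov policy by backward induction.
> 3. Follow this policy in the real environment, maintaining the table with private coins.
>
> **Output:** the estimate $\hat V$ and the resulting policy $\hat\pi$.

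## 4 Approximation Analysis

For a policy $\pi$, let $\mathbb P^\pi$ and $\mathbb Q^\pi$ be the joint laws of the states, actions and coins under (1) and (3), respectively. The policy may depend on the entire past, including the coins and the discarded observations.

**Theorem 4.1 (Uniform compression).** *Under Assumption 2.1, every policy $\pi$ satisfies*
$$\mathrm{TV}(\mathbb P^\pi,\mathbb Q^\pi)\le\varepsilon/2 .$$

Uniformity over policies is needed in both directions. It shows that the compressed model retains the value of the Bayes-optimal policy, and that optimizing in the compressed model creates no spurious value.

The main difficulty is that a policy may visit up to $H$ pairs and then concentrate on the one whose discarded data are most misleading. A union bound over visited pairs would introduce a factor $\log H$ into $k$, and the running time would no longer be polynomial. We avoid it by charging the growth of each pair's error to its probability of admission.

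**Theorem 4.2 (Approximation scheme).** *For both kinds of return, Algorithm 1 satisfies $|\hat V-V^*|\le\varepsilon/2$ and $V^{\hat\pi}\ge V^*-\varepsilon$. Its running time is*
$$
N^{O(1)}\big(SA\,(H+1)^\Gamma\big)^{O(k)},\qquad
k=O\!\left(\frac{\Gamma\lambda^2}{\varepsilon^2}\log^2\frac{\Gamma\lambda}{\varepsilon}\right).
$$

The time is polynomial for fixed $\Gamma,\lambda,\varepsilon$, and quasi-polynomial when $\Gamma,\lambda,1/\varepsilon$ are polylogarithmic in $N$. Theorem 4.1 does not involve rewards, so the scheme also handles normalized discounted returns. Truncation at $H=\lceil\ln(1/\varepsilon)/(1-\gamma)\rceil$ costs a further $\varepsilon$.

## 5 Computational Lower Bounds

We next show that the exponent must grow with both $\Gamma$ and $\lambda$. We use the bounded-occurrence form of the Gap Exponential Time Hypothesis [6, 16].

**Assumption 5.1 (Gap-ETH).** There are constants $\delta_0,\kappa\in(0,1)$ and $\Delta$ with the following property. Consider 3-CNF formulas on $\nu$ variables, each occurring in between $1$ and $\Delta$ clauses. No $O(2^{\delta_0\nu})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least a fraction $\kappa$ of the clauses.

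**Theorem 5.2 (Lower bound on the exponent).** *Under Assumption 5.1 there are constants $c,\varepsilon_0,\lambda_0>0$ such that the following holds. Fix integers $\lambda\ge\lambda_0$, $\Gamma\ge2$ and $n\ge\Gamma\lambda$, and let $H=\lambda n$. On instances with these parameters, no algorithm computes $V^*$ within $\varepsilon_0$*

1. *in time $O(N^{c\Gamma\lambda/\ln\lambda})$ for additive returns;*
2. *in time $O(N^{c\Gamma\lambda^2})$ for automaton returns, provided $\Gamma\ge3$.*

The horizon is fixed on these instances, so Theorem 4.2 solves them in time $O(N^{\tilde O(\Gamma\lambda^2)})$. The exponent is therefore $\tilde\Theta(\Gamma\lambda^2)$ for automaton returns. For additive returns, its dependence on $\Gamma$ is optimal up to logarithms.

**Theorem 5.3 (Unbounded branching).** *There are constants $\varepsilon_1,\lambda_1>0$ such that computing $V^*$ within $\varepsilon_1$ is PSPACE-hard for additive returns with $\lambda=\lambda_1$ and unrestricted $\Gamma$.*

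Theorems 2.2 and 5.3 place the threshold for unrestricted supports at $n=\Theta(H)$. At accuracy $\varepsilon_1$, the problem is easy when the counts exceed one constant multiple of the horizon, and PSPACE-hard at another.

## 6 Conclusion and Limitation

In this paper, we show that the number of pairs a Bayes-adaptive planner must track depends only on the accuracy, the branching factor and the ratio of the horizon to the counts. This yields an approximation scheme whose exponent in the number of state-action pairs is nearly optimal for automaton returns.

Three limitations remain. For additive returns, the upper and lower exponents differ by a factor $\lambda$, up to logarithms. The exponent of $H$ in Theorem 4.2 has an additional factor $\Gamma$, which we have not shown to be necessary. Finally, the degree of the polynomial is large, so the scheme establishes tractability without being a practical planner.

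## Appendix A: Facts on Dirichlet Posteriors

If a set of successors has total count $b_1$ and the others have total count $b_2$, the probability $\vartheta$ of that set has law $\mathrm{Beta}(b_1,b_2)$. We use two standard consequences:

$$
\mathbb E[1/\vartheta]=1+\frac{b_2}{b_1-1}\quad\text{if }b_1>1, \tag{4}
$$

$$
\Pr(\vartheta<z)\le Bz\quad\text{if }b_1\ge1\text{ and }B\ge\max(1,b_2). \tag{5}
$$

Inequality (5) holds because $\vartheta$ stochastically dominates $\mathrm{Beta}(1,B)$, whose distribution function is $1-(1-z)^B$.

For a positive vector $\beta$ with at most $\Gamma$ coordinates and $B=|\beta|$, define the seminorm

$$
\|v\|_\beta^2=\sum_y\frac{\big(v(y)-|v|\beta(y)/B\big)^2}{\beta(y)}
=\sum_y\frac{v(y)^2}{\beta(y)}-\frac{|v|^2}{B}.
$$

Let $e_y$ denote a coordinate vector.

**Lemma A.1.** *For every $u\ge0$,*
$$
\mathrm{KL}\left(\frac\beta B\,\Big\|\,\frac{\beta+u}{B+|u|}\right)\le\frac{\|u\|_\beta^2}{B}.
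$$

*Proof.* Call the two laws $q$ and $q'$. Then $q'-q=(u-|u|q)/(B+|u|)$ and $q'\ge\beta/(B+|u|)$. Hence
$$
\mathrm{KL}(q\|q')\le\sum_y\frac{(q(y)-q'(y))^2}{q'(y)}\le\frac{\|u\|_\beta^2}{B+|u|}.\qquad\square
$$

**Lemma A.2.** *If $p$ is a probability vector and $y\sim\beta/B$, then $\mathbb E\|p\|_{\beta+e_y}^2\le\|p\|_\beta^2+\Gamma/B^3$.*

*Proof.* By direct calculation and the Cauchy–Schwarz inequality, the expected increment is
$$
\frac1B\left(\frac1{B+1}-\sum_y\frac{p(y)^2}{\beta(y)+1}\right)
\le\frac1B\left(\frac1{B+1}-\frac1{B+\Gamma}\right)\le\frac{\Gamma}{B^3}.\qquad\square
$$

## Appendix B: Technical Proofs

Throughout, $x_t=(s_t,a_t)$.

### Proof of Theorem 2.2

We may assume $\lambda\le1/4$. For a known pair, let both $p_x$ and $P_{t,x}$ denote its transition law. Let $v_h$ be the optimal total reward in the mean MDP with $h$ steps remaining. For $x=(s,a)$,
$$p_xv_h\le v_{h+1}(s)\le v_h(s)+1 .$$

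Fix a policy and $h<H$, and define
$$
M_t^h(x)=(P_{t,x}-p_x)v_h,\qquad
\xi_t=v_h(s_{t+1})-P_{t,x_t}v_h,\qquad
\Sigma=\sum_{t<H}\mathbb E\xi_t^2 .
$$
For known pairs, $M_t^h(x)=0$. For uncertain pairs, it is a martingale that changes only when $x$ is played, by $\xi_t/(|\phi_x|+|o_x|+1)$. Therefore

$$
\mathbb E\,M_t^h(x_t)^2\le\sum_x\mathbb E\,M_t^h(x)^2\le\Sigma/n^2. \tag{6}
$$

Put $w=H-v_h\in[0,H]$. Then $w(s_t)-P_{t,x_t}w\le1+|M^h_t(x_t)|$, and so
$$
\begin{aligned}
\Sigma&=\sum_{t<H}\mathbb E\big[w(s_{t+1})^2-(P_{t,x_t}w)^2\big]\\
&\le H^2+\sum_{t<H}\mathbb E\big[w(s_t)^2-(P_{t,x_t}w)^2\big]\\
&\le H^2+2H\sum_{t<H}\big(1+\mathbb E|M_t^h(x_t)|\big)
\le3H^2+2H\lambda\sqrt\Sigma .
\end{aligned}
$$
Since $\lambda\le1/4$, this gives $\sqrt\Sigma\le2H$. By (6), $\mathbb E|M_t^h(x_t)|\le2\lambda$ for all $t,h<H$.

Let $d_t=v_{H-t}(s_t)-r(x_t)-p_{x_t}v_{H-t-1}\ge0$. Telescoping gives
$$
HV^\pi=v_H(s_0)-\sum_{t<H}\mathbb E d_t+\sum_{t<H}\mathbb E M_t^{H-t-1}(x_t).
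$$
Thus every policy has value at most $v_H(s_0)/H+2\lambda$. Under $\bar\pi$ all $d_t$ vanish, so its value is at least $v_H(s_0)/H-2\lambda$. $\square$

### Proof of Theorem 4.1

**Proof sketch.** We work in the compressed model, where the discarded observations of a pair are drawn from a fixed law. A single supermartingale, summed over the unlisted pairs, shows that no pair accumulates many such observations or a large imbalance among them. Balanced observations barely change a prediction, so the chain rule for relative entropy completes the proof.

**Formal proof.** If $\Gamma\theta/n>1/2$, then $\rho=1$ and $k\ge H$. Every observation is then recorded and the two laws coincide. Assume from now on that $\rho=\Gamma\theta/n\le1/2$, so that $\rho H=\Gamma\theta\lambda$. All probabilities and expectations are under $\mathbb Q^\pi$.

*Step 1: notation.* For an uncertain pair $x$, let
$$u_x=o_x-c_x,\qquad U_x=|u_x|,\qquad\beta_x=\phi_x+c_x .$$
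Thus $u_x$ counts the discarded observations. Define the Euclidean norm $\|v\|_x^2=\sum_yv(y)^2/\phi_x(y)$. Since $\beta_x\ge\phi_x$, we have $\|v\|_{\beta_x}\le\|v\|_x$.

The rare successors have total count at most $\Gamma\theta=\rho n$. The others therefore have total count $n'_x\ge n/2$. Let $p'_x$ be $p_x$ conditioned on the successor not being rare, and put $D_x=u_x-U_xp'_x$. Expanding the squares gives

$$
\|p'_x-p_x\|_x^2=\frac1{n'_x}-\frac1{|\phi_x|}\le\frac{2\rho}{n}. \tag{7}
$$

For $y\sim p'_x$ it also gives

$$
\|e_y-p'_x\|_x^2=\frac1{\phi_x(y)}-\frac1{n'_x}\le\frac1\theta,\qquad
\mathbb E\|e_y-p'_x\|_x^2\le\frac{2\Gamma}{n}. \tag{8}
$$

Let $\tau$ be the first $t<H$ such that one of the following holds at the start of step $t$, with $\tau=H$ if there is none:

- (a) the table is full;
- (b) $U_x>2L/\rho$ for some $x$;
- (c) $\|D_x\|_x>2L/\sqrt\theta$ for some $x$.

*Step 2: early stopping is unlikely.* At each step, an admission has conditional probability at most $2\rho$. The number of admissions is therefore dominated by $\mathrm{Binomial}(H,2\rho)$. Since $k\ge4\rho H$, Chebyshev's inequality bounds the probability of (a) by $1/(2\rho H)\le\varepsilon/12$.

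Before $\tau$, an observation at an unlisted pair $x$ is discarded with probability at most $1-\rho$. Conditional on being discarded, its successor has law $p'_x$. Consider either of the potentials
$$
Z_x=(1+\rho)^{U_x}\qquad\text{or}\qquad Z_x=\cosh\big(\tfrac{\sqrt\theta}{2}\|D_x\|_x\big).
$$
We claim that, conditional on a discard, the new value of $Z_x$ has mean at most $(1+\rho)Z_x$. This is immediate for the first potential.

For the second, the Hessian of $v\mapsto\cosh\|v\|$ in a Euclidean space has eigenvalues $\cosh\|v\|$ and $\sinh\|v\|/\|v\|$, both at most $\cosh\|v\|$. Also $\cosh\|v+d\|\le2\cosh\|v\|$ whenever $\|d\|\le1/2$. For a centered random vector $d$ with $\|d\|\le1/2$, Taylor's formula therefore yields
$$
\mathbb E\cosh\|v+d\|\le(1+\mathbb E\|d\|^2)\cosh\|v\| .
$$
By (8), this applies to $d=\frac{\sqrt\theta}2(e_y-p'_x)$, for which $\mathbb E\|d\|_x^2\le\rho/2$. The claim follows.

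For either potential, define
$$W_t=\sum_{x\text{ unlisted at time }t}(Z_x-1).$$
Then $W_t\ge0$ and $W_0=0$. An admitted pair leaves the sum. Hence a visit to an unlisted $x$ replaces its term by one with mean at most
$$
(1-\rho)\big((1+\rho)Z_x-1\big)\le Z_x-1+\rho .
$$
It follows that $W_t+\rho(H-t)$, stopped at $\tau$, is a nonnegative supermartingale with initial value $\rho H$.

Conditions (b) and (c) can first occur only immediately after a discard, when the responsible pair is still unlisted. The corresponding $W_\tau$ is then at least $e^L/2-1$. By the maximal inequality, each condition stops the process with probability at most
$$
\frac{\rho H}{e^L/2-1}\le\frac{241\,\Gamma\lambda^2L^2}{\varepsilon^2(e^L/2-1)}\le\frac{\varepsilon}{12},
$$
where the last step holds for a large enough absolute constant $c_1$. Altogether,

$$
\mathbb Q^\pi(\tau<H)\le\varepsilon/4. \tag{9}
$$

*Step 3: drift of the recorded counts.* Let $\Psi_t=\sum_x\|p_x\|_{\beta_x}^2$, summed over uncertain pairs at time $t$. The term of an unlisted pair is zero.

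A visit to a listed pair increases $\Psi_t$ by at most $\Gamma/n^3$ in expectation, by Lemma A.2. At an unlisted pair, the increment is either zero or $\|p_x\|_{\phi_x+e_y}^2\ge0$, where $y\sim p_x$. The same bound therefore applies, and

$$
\mathbb E\Psi_t\le H\Gamma/n^3\qquad(t\le H). \tag{10}
$$

*Step 4: comparison of the laws.* Let $t<\tau$ and suppose $x=x_t$ is uncertain. Write
$$u_x=D_x+U_x(p'_x-p_x)+U_xp_x .$$
Lemma A.1, inequality (7) and the definition of $\tau$ give
$$
\mathrm{KL}(Q_{t,x}\|P_{t,x})\le\frac{\|u_x\|_{\beta_x}^2}{n}
\le\frac3n\left[\frac{4L^2}\theta+\frac{4L^2}{\rho^2}\left(\frac{2\rho}n+\Psi_t\right)\right].
$$
Known pairs contribute zero.

Let $\mathbb Q'$ be the law that uses (3) before $\tau$ and (1) afterwards. The policy and the coins have the same conditional laws under $\mathbb Q'$ and $\mathbb P^\pi$. By the chain rule and (10),
$$
\mathrm{KL}(\mathbb Q'\|\mathbb P^\pi)
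\le3\lambda L^2\left(\frac4\theta+\frac8{\Gamma\theta}+\frac{4\lambda}{\Gamma\theta^2}\right)
\le\frac{30\lambda L^2}{\theta}\le\frac{\varepsilon^2}8 ,
$$
where we used $\Gamma\ge2$ and $\theta\ge\lambda$. Pinsker's inequality gives $\mathrm{TV}(\mathbb Q',\mathbb P^\pi)\le\varepsilon/4$. By (9), $\mathrm{TV}(\mathbb Q',\mathbb Q^\pi)\le\varepsilon/4$ as well. $\square$

### Proof of Theorem 4.2

Returns lie in $[0,1]$, so by Theorem 4.1 the values of any policy in the two models differ by at most $\varepsilon/2$. In the true model, the coins are only private randomness, so access to them does not change $V^*$. In the compressed model, a Markov policy is optimal among all policies. Hence $|\hat V-V^*|\le\varepsilon/2$ and $V^{\hat\pi}\ge\hat V-\varepsilon/2\ge V^*-\varepsilon$.

There are at most $(1+SA(H+1)^\Gamma)^k$ tables. The transition probabilities have a common denominator of polynomial bit length, because they involve only input numbers, $\rho$, and the totals $|\phi_x|+j$ for $j\le H$. Exact backward induction over $H$ steps thus has the stated cost. $\square$

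### A Reduction for Additive Returns

A *block game* is a 3-CNF formula whose variables are divided into $K$ ordered blocks. Each block is assigned in turn, either by a player who sees the earlier blocks or uniformly at random, as specified by the instance. Let $\mathrm{opt}$ be the largest expected fraction of satisfied clauses. Let $\zeta$ be the largest fraction of clauses that meet any one block.

A *cell* $\ell=(i,\sigma_i)$ is a block together with an assignment to it. A cell *satisfies* a clause if it makes one of the clause's literals true.

**Proposition B.1.** *For every $\eta\in(0,1/10)$ there is $\lambda(\eta)$ such that the following holds. Let $\lambda\ge\lambda(\eta)$ and $n\ge\Gamma\ge2$ be integers, and let $H=\lambda n$. Given a block game with*
$$\zeta\le\eta,\qquad K\le\frac{\eta^3\Gamma\lambda}{32\ln\lambda},$$
*one can construct an additive instance satisfying Assumption 2.1, and a rational $f\in[\eta/16,\eta]$, such that*
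$$
\frac{V^*}{f}=\frac12+\frac{\mathrm{opt}}{14}+O(\eta).
$$
*The implied constant is absolute. The construction takes time polynomial in $H$, the formula size and the number of cells.*

*Proof.* Let $\alpha=1/\lceil2\eta^{-1}\ln\lambda\rceil$, so that $\eta/4\le\alpha\ln\lambda\le\eta/2$. There is an absorbing goal with reward $1$ and an absorbing failure state. All rewards outside the goal are zero. The other states are as follows.

- **Stages.** At stage $i\le K$, a cell $\ell$ of block $i$ is selected by the agent or by a known uniform draw, according to the game. The process moves to a state $h_\ell$.
- **Dials.** The state $h_\ell$ has $H$ actions, called dials. Each has count $n$ on $h_\ell$ and count $\alpha$ on each of $\Gamma-1$ states of its own, called *keys*.
- **Keys.** At a key $w$ of a cell $\ell$ in block $i$, the agent may return to $h_\ell$, proceed to stage $i+1$, or *enter*. Entering leads to the *vault* of $w$ with probability $1/4$, and to failure otherwise.
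- **Clauses.** Stage $K+1$ draws a uniform clause. The agent must then choose a key of a cell that satisfies the clause, and it moves directly to the vault of that key.
- **Vaults.** The vault of $w$ has one action, with count $n$ on itself and count $\alpha$ on a state $\mathrm{open}(w)$. From $\mathrm{open}(w)$, a known fair coin leads to the goal or to $h_\ell$, where $\ell$ is the cell of $w$.

Only dials and vaults are uncertain. The idea is that a vault that has opened once is worth revisiting, but the agent is likely to find it again only if it has already seen the key.

An unvisited vault opens within $t$ visits with probability
$$
F(t)=1-\prod_{j<t}\left(1+\frac\alpha{n+j}\right)^{-1}.
$$
Set $f=F(H)$. For $\lambda\ge4$, the quantity $-\ln(1-f)$ lies between $\frac\alpha2\ln\lambda$ and $2\alpha\ln\lambda$, so $f\in[\eta/16,\eta]$. A specified key of an unused dial also appears within $H$ visits with probability at most $f$, since the other successors have total count at least $n$.

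*Upper bound.* We bound the probability of reaching the goal within the horizon. Let $q$ be the supremum of this conditional probability over policies and over histories that end at $\mathrm{open}(w)$ and have visited no other vault.

If the coin sends the agent back, it can make progress only by entering or by drawing a clause. Consider the first such move.

- Entering at $w$ leads to success with probability at most $q/4$.
- Entering at another key leads to success with probability at most $f$.
- A clause draw permits the choice of $w$ with probability at most $\zeta$. Any other choice is an unvisited vault, so success has probability at most $\zeta+f$.

Thus $q\le\frac12+\frac q8+\frac12(\zeta+f)$, which gives $q\le\frac47+2\eta$.

Now suppose that the cell of $w$ was unvisited before the first opening. Entering at $w$ then requires a specified key of an unused dial to appear. The conditional success probability at the first opening is therefore at most
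$$\tfrac12+\tfrac12(2f+\zeta)\le\tfrac12+2\eta .$$

The first pass through the stages defines an assignment $\sigma$ and a clause $C$. If the agent enters early or runs out of time, complete the pass fictitiously, using arbitrary decisions and fresh draws. Then $\sigma$ is produced by a randomized strategy for the block game, and $C$ is independent and uniform. Hence $\Pr(\sigma\models C)\le\mathrm{opt}$.

An early entry succeeds with probability at most $f/4$. Otherwise, the first vault opens with probability at most $f$. If $\sigma\not\models C$, its cell is unvisited. Combining the cases,
$$
V^*\le f\left(\frac12+\frac{\mathrm{opt}}{14}+2\eta\right).
$$

*Lower bound.* Follow an optimal strategy for the block game. In each cell, use a new dial at every step until a key appears, and then proceed. If the clause is satisfied, choose a visited cell that satisfies it and the key $w$ found there. Otherwise choose any available key. In the satisfied case, whenever the process returns to $h_\ell$, use the dial of $w$ until $w$ reappears, returning from all other keys, and then enter.

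A new dial produces a key with probability at least $\alpha\Gamma/(4n)$. With an unlimited supply of dials, the expected time to reach the first vault would be at most $8Kn/(\alpha\Gamma)\le\eta^2H$. So this time is at most $\eta H$ with probability at least $1-\eta$, and $H$ dials suffice on that event.

Independently, the vault opens within $t_0=\lceil\eta^3H\rceil$ visits with probability $F(t_0)$. For $\lambda(\eta)$ large enough,
$$
f-F(t_0)\le\sum_{t_0\le j<H}\frac\alpha{n+j}\le3\alpha\ln(1/\eta)\le\eta f .
$$

Condition on a history with such an opening. In the unsatisfied case, the goal follows immediately with probability $1/2$.

In the satisfied case, ignore the deadline for the moment. Key $w$ reappears and its vault reopens almost surely. The success probability therefore solves $z=\frac12+\frac z8$ and equals $4/7$. It remains to bound the time.

Both required successors now have count at least $1$. In each of the two pairs, the other successors have total count at most $B=2\eta^3H$, provided $\lambda\ge\eta^{-3}$. By (5), with probability at least $1-2\eta$, both transition probabilities are at least $\eta/B$. Given such probabilities, each further round takes expected time at most $4B/\eta$, and the expected number of further rounds is less than one. By Markov's inequality, absorption then takes more than $\eta H$ steps with probability at most $8\eta$.

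The goal is thus reached within $\eta H$ further steps with conditional probability at least $4/7-10\eta$. On all the successful runs we have counted, the return is $1-O(\eta)$. Hence
$$V^*\ge f\left(\frac12+\frac{\mathrm{opt}}{14}-O(\eta)\right).\qquad\square$$

### Proof of Theorem 5.2

Take a formula as in Assumption 5.1. For a number $K$ chosen below and $\nu\ge K$, divide the variables into $K$ blocks of size at most $\lceil\nu/K\rceil$, all assigned by the player. There are at least $\nu/3$ clauses, so

$$
\zeta\le6\Delta/K. \tag{11}
$$

For fixed $\Gamma,\lambda,n$, both constructions below have size and running time $\nu^{O(1)}2^{O(\nu/K)}$, with absolute constants in the exponents. If $K$ is large and $c'$ is a small enough constant, a running time of $O(N^{c'K})$ is then $O(2^{\delta_0\nu})$. It therefore suffices to produce a constant gap in $V^*$, with $K=\Theta(\Gamma\lambda/\ln\lambda)$ in part 1 and $K=\Theta(\Gamma\lambda^2)$ in part 2.

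**Proof of 1.** Let $\eta$ be a small constant multiple of $\kappa$, and let $K=\lfloor\eta^3\Gamma\lambda/(32\ln\lambda)\rfloor$. For $\lambda_0$ large, (11) gives $\zeta\le\eta$. By Proposition B.1, the values in the cases $\mathrm{opt}=1$ and $\mathrm{opt}\le1-\kappa$ are separated by at least $f\kappa/28\ge\eta\kappa/448$, around a computable threshold.

**Proof of 2.** Put $g=\Gamma-1\ge2$ and $\eta=\kappa^2/100$. For an integer $\mu\in[1,\lambda]$ chosen below, define
$$
R=\left\lceil\frac{1728\mu^2g}{\kappa^2\eta}\right\rceil,\qquad
K=\left\lceil\frac{18\Delta R}{\eta}\right\rceil,\qquad
\delta=\frac{g-1}{g(\mu g+1)}\in\left[\frac1{3\mu g},\frac1g\right].
$$

*Construction.* Each cell is a state with one action. This action has count $n$ on the cell itself and count $\mu$ on each of $g$ common *color* states. Color states return to a home state. At home, the agent may move to any cell, announce a color, or draw a uniform clause and return. A *use* of a cell is a visit that lasts until a color appears.

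The automaton requires the following protocol to be completed within $H$ steps, and ignores all later transitions.

1. Use one cell of each block, in order. These cells define an assignment $\sigma$.
2. Perform $R$ tests. In test $i$, draw a clause $C_i$, announce a color, and use a cell that satisfies $C_i$.

It accepts if the number $X$ of correct announcements is at least $R/g+(1-\kappa/4)R\delta$. It stores only its position in the protocol, the score, one clause and one color. In particular, it does not store $\sigma$.

*Success probability of a test.* Ignoring the deadline and replacing violations of the protocol by legal moves can only increase acceptance. We first analyze policies that complete the protocol in this way.

Suppose the cell in test $i$ has been used $j$ times and has shown the announced color $j'$ times. Self-loops do not alter the relative probabilities of colors. The announcement is therefore correct with conditional probability $q_i=(\mu+j')/(\mu g+j)$. Direct calculation gives

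$$
q_i\le\frac1g+j\delta,\qquad\text{and}\qquad
q_i\ge\frac1g+\delta-2(j-1)\delta\quad\text{if }j'\ge1. \tag{12}
$$

Let $I_i$ count the earlier test clauses that share a block with $C_i$. Then
$$j\le\mathbf 1\{\sigma\models C_i\}+I_i,$$
and (11) gives $\mathbb EI_i\le3\zeta R\le\eta$.

The difference $M=X-\sum_iq_i$ is a sum of martingale increments, and $\mathbb EM^2\le\mathbb E\sum_iq_i\le3R/g$. By Chebyshev's inequality and the choice of $R$,

$$
\Pr\big(|M|\ge\kappa R\delta/8\big)\le\eta. \tag{13}
$$

*Formulas that are far from satisfiable.* Let $Y=R^{-1}\sum_i(\mathbf 1\{\sigma\models C_i\}+I_i)$. The assignment is fixed before the tests, so $\mathbb EY\le1-\kappa+\eta$. Outside the event in (13), inequality (12) shows that acceptance requires $Y\ge1-3\kappa/8$. Markov's inequality gives
$$
V^*\le\frac{1-\kappa+\eta}{1-3\kappa/8}+\eta\le1-0.49\kappa .
$$

*Satisfiable formulas.* Use a satisfying assignment $\sigma$. In each test, choose the first cell of $\sigma$ that satisfies the clause, and announce the first color that this cell showed. By (12),
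$$\sum_iq_i\ge R/g+R\delta-2\delta\sum_iI_i .$$
Markov's inequality gives $\Pr(2\sum_iI_i\ge\kappa R/8)\le16\eta/\kappa$. Together with (13), the score reaches the threshold with probability at least $1-\eta-16\eta/\kappa$.

This policy chooses its cells independently of the unknown transition probabilities. By (4) and $n\ge\mu g$, each use and its at most five surrounding steps take expected time at most $8n/(\mu g)$. The whole protocol thus takes expected time at most
$$16Kn/(\mu g)\le C_0\mu n,$$
where $C_0\ge1$ depends only on $\kappa$ and $\Delta$.

Choose $\mu=\lfloor\eta\lambda/C_0\rfloor$, which is positive for $\lambda_0$ large. The deadline is then missed with probability at most $\eta$, so
$$V^*\ge1-2\eta-16\eta/\kappa\ge1-0.18\kappa .$$
The two cases have a constant gap, and $K=\Theta(\mu^2g)=\Theta(\Gamma\lambda^2)$. $\square$

### Proof of Theorem 5.3

We use the following result [17, Lemma 3.1], which builds on [5]. Consider block games in which each block is a single variable and the blocks alternate between the player and chance. There are constants $\Delta'$ and $b<1$ such that approximating $\mathrm{opt}$ within a factor $b$ is PSPACE-hard, even when every variable occurs in at most $\Delta'$ clauses.

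Random play shows that $\mathrm{opt}\ge1/2$. Approximation within some additive constant $\kappa'>0$ is therefore PSPACE-hard as well.

Let $\eta$ be a small constant multiple of $\kappa'$. Games with fewer than $\Delta'/\eta$ clauses have boundedly many relevant variables and can be solved directly. All other games satisfy $\zeta\le\eta$. Fix an integer $\lambda_1\ge\lambda(\eta)$ and take
$$
n=\Gamma=2+\left\lceil\frac{32K\ln\lambda_1}{\eta^3\lambda_1}\right\rceil .
$$
Proposition B.1 constructs an instance with $\lambda=\lambda_1$ in polynomial time. Since $f\ge\eta/16$, an estimate of $V^*$ within $\varepsilon_1=\eta^2$ determines $\mathrm{opt}$ within $O(\eta)\le\kappa'$. $\square$
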